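# Almost sure versus mean-square distributional robustness under multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust controllers for linear systems with i.i.d. multiplicative noise are certified in the mean square, for all distributions with a given mean and a bounded covariance. We ask by what factor the covariance bound can grow if only the $p$-th moment of the state, or almost every trajectory ($p=0$), must decay exponentially for all these distributions. The largest such factor changes character at $p=1$. For $1<p\le 2$, its supremum over all state dimensions is exactly $1/(p-1)$. For $p=1$ and $n$ states, it lies between orders $\sqrt n$ and $n^2\log n$. For $0\le p<1$ and large $n$, it lies between $e^{c_pn}$ and $\exp(n^C)$. The upper bounds allow any number of noise channels, and the lower bounds need only one. The same factors govern synthesis with static linear state feedback.

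## 1. Introduction

We study linear systems whose matrices are perturbed by i.i.d. noise with a partly known distribution. Such a system can be stable in several inequivalent senses. Its second moment may diverge while its first moment decays, and both may diverge while almost every trajectory converges (Arnold, 1984; Smith and Bamieh, 2019). Mean-square stability is the usual design goal, because it involves only two moments of the noise and is equivalent to a linear matrix inequality (Morozan, 1983).

Coppens, Schuurmans and Patrinos (2020) base a data-driven design on this fact. They use samples to form a moment ambiguity set in the style of Delage and Ye (2010), and compute a distributionally robust (DR) controller that is mean-square stabilizing for every member. For a known mean, the set contains all distributions with covariance at most $r\hat\Sigma$, and the design applies when $r$ is below a mean-square threshold. Later work treats sample complexity and identification from trajectories, again in the mean square (Coppens and Patrinos, 2020, 2022).

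Does this threshold matter to a user who only needs trajectories to converge? For a fixed distribution it can be arbitrarily pessimistic. An ambiguity set contains many distributions, however, and one of them might turn growth of the second moment into growth of typical trajectories.

To our knowledge, the two thresholds have not been compared. Mean-square stability radii go back at least to Hinrichsen and Pritchard (1996), and Gravell and Summers (2021) relate mean-square margins to deterministic robustness. Ranade and Sahai (2019) and Smith and Bamieh (2019) compare moment orders for scalar systems with a given distribution. Altschuler and Parrilo (2019) optimize a Lyapunov exponent over distributions on a given family of rank-one matrices.

We determine the type of growth of the ratio between the thresholds for every $p\in[0,2]$ (Theorem 3). For $p>1$, an upper bound follows from Gaussian hypercontractivity (Nelson, 1973), and we show that the remaining distributions do not improve its constant. For $p\le1$, Gaussian noise gives no finite bound even for one state. We construct other destabilizing distributions and obtain bounds that depend only on the state dimension (Section 3). We then show that this dependence is at least polynomial at $p=1$ and at least exponential below it (Section 4). In particular, some $n$-state systems fail to be mean-square stable for every centered noise of variance $1$, yet are almost surely stable for every centered noise of variance up to $e^{cn}$.

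### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\rho(\cdot)$ for the spectral radius. We abbreviate $\mathbb E[X\mathbf 1_E]$ to $\mathbb E[X;E]$. The symbols $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. Their values may change between lines. For $n\ge2$, $\mathrm{poly}(n)$ denotes a quantity bounded by $n^C$.

## 2. Problem statement

Consider the system

$$x_{k+1}=A(w_k)x_k,\qquad A(w):=A_0+\sum_{i=1}^{n_w}w^{(i)}A_i, \tag{1}$$

with $x_k\in\mathbb R^n$ and i.i.d. disturbances $w_k\in\mathbb R^{n_w}$. It may be the closed loop of $x_{k+1}=A(w_k)x_k+B(w_k)u_k$ under $u_k=Kx_k$. After absorbing the known mean and the estimate $\hat\Sigma\succ0$ into the matrices, the ambiguity set of Coppens et al. (2020, Section 4.1) becomes

$$\mathcal A(r):=\{\nu \mid \mathbb E_\nu w=0,\ \mathbb E_\nu ww^\top\preceq rI\}.$$

We assume $\rho(A_0)<1$ throughout and put $\Phi_k:=A(w_{k-1})\cdots A(w_0)$.

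### 2.1. The mean-square radius

Define

$$\mathcal L_r(P):=A_0^\top PA_0+r\sum_{i\ge1}A_i^\top PA_i,\qquad \varrho(r):=\rho(\mathcal L_r)=\lim_{k\to\infty}\big(\operatorname{tr}\mathcal L_r^k(I)\big)^{1/k}.$$

The DR Lyapunov inequality asks for $P\succ0$ with $P\succ\mathcal L_r(P)$. It is feasible iff $\varrho(r)<1$, which holds iff (1) is mean-square stable for every $\nu\in\mathcal A(r)$ (Morozan, 1983; Coppens et al., 2020). Let $r_2>0$ be the supremum of these $r$.

The trace above is a polynomial in $r$ of degree at most $k$ with nonnegative coefficients. Hence the continuous function $\varrho$ is nondecreasing, is log-convex in $\log r$, and satisfies $\varrho(sr)\le s\varrho(r)$ for $s\ge1$. If $r_2<\infty$, it follows that $\varrho(r_2)=1$ and $\varrho(r)>1$ for $r>r_2$.

### 2.2. Radii for weaker notions of stability

**Definition 1 (DR stability radii).** For $0<p\le2$, system (1) is *$p$-stable* under $\nu$ if $\mathbb E\|\Phi_k\|^p$ decays exponentially. It is *$0$-stable* if $\lim_k k^{-1}\log\|\Phi_k\|<0$ almost surely. Set

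$$r_p:=\sup\{r\mid \text{(1) is $p$-stable under every }\nu\in\mathcal A(r)\},\qquad \kappa_p(n):=\sup\frac{r_p}{r_2}.$$

The last supremum runs over all systems with at most $n$ states, any $n_w$, $\rho(A_0)<1$ and $r_2<\infty$.

For i.i.d. factors with integrable $\log^+$ norm, the almost sure limit exists and equals $\lim_k k^{-1}\mathbb E\log\|\Phi_k\|$ (Furstenberg and Kesten, 1960). By Jensen's inequality, $r_p$ is nonincreasing in $p$.

**Example 2 (Motivating example).** Let $x_{k+1}=a(1+w_k)x_k$ with $0<a<1$, so that $r_2=a^{-2}-1$. Gaussian noise of variance $r\le1$ satisfies $\mathbb E|1+w|\le1+e^{-1/(2r)}$. For $a=0.999$, the system is therefore $1$-stable for all Gaussian variances up to $0.07$, whereas $r_2\approx0.002$. This ratio is unbounded as $a\to1$. In contrast, the centered distribution on the two points $-1\pm1/a$ has variance $r_2$ and keeps $|x_k|$ constant. Thus $r_0=r_2$.

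In this example, ambiguity closes the gap completely. Our main result describes what remains of this effect in higher dimension.

**Theorem 3 (Conservatism of the DR Lyapunov inequality).** *With $\kappa_p$ as in Definition 1, the following statements hold.*

**I.** *If $1<p\le2$, then $\sup_n\kappa_p(n)=1/(p-1)$.*

**II.** *For all $n\ge2$, $\ c\sqrt n\le\kappa_1(n)\le Cn^2\log n$.*

**III.** *If $0\le p<1$, then $\kappa_p(n)\le\exp(n^C)$ for all $n\ge2$, and $\kappa_p(n)\ge e^{c_pn}$ for all $n\ge C_p$.*

*Proof.* Combine Propositions 7, 9 and 11 with monotonicity in $n$ and $p$. ∎

**Corollary 4 (Synthesis).** *For a controlled system with $n$ states, let $r_p^\star$ be the supremum of the closed-loop radius $r_p$ over all static gains $K$ with $\rho(A_0+B_0K)<1$, and assume that such a gain exists. Then $r_2^\star\le r_p^\star\le\kappa_p(n)\,r_2^\star$. No smaller factor is valid for all such systems.*

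*Proof.* Apply Definition 1 to each gain. For the last claim, take $B=0$. ∎

Here $r_2^\star$ is the radius at which the known-mean design of Coppens et al. (2020) ceases to apply.

## 3. Destabilizing distributions

To bound $r_p$ from above, we must find one distribution that destabilizes the system. We first simplify the system.

**Lemma 5 (Normal form).** *Let $r>0$ and $\varrho(r)>0$. The matrices $A_0,\dots,A_{n_w}$ act on a nonzero quotient of $\mathbb R^n$ on which, for a suitable inner product,*

$$A_0^\top A_0+r\sum_{i\ge1}A_i^\top A_i=\varrho(r)I.$$

*Passing to this quotient increases neither $\rho(A_0)$ nor any value of $\varrho$, and it preserves $p$-stability.*

*Proof.* The Perron–Frobenius theorem for the semidefinite cone gives $0\ne P\succeq0$ with $\mathcal L_r(P)=\varrho(r)P$. This equation shows that $\ker P$ is invariant under every $A_i$. Equip $\mathbb R^n/\ker P$ with the inner product induced by $P$. Norms of products on the quotient are at most a fixed multiple of the original norms. ∎

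After scaling the noise so that $r_2=1$, we may therefore assume

$$\sum_{i\ge0}A_i^\top A_i=I,\qquad \rho(A_0)<1. \tag{2}$$

The next result shows that the gaps in Theorem 3 are caused entirely by the i.i.d. requirement.

**Proposition 6 (State-dependent noise).** *Let $r_2<\infty$. If the conditional distribution of $w_k$ may be chosen from $\mathcal A(r_2)$ as a function of $x_k$, then some trajectory can be kept bounded away from zero with probability one. For $n=1$ a fixed distribution suffices, so $\kappa_p(1)=1$.*

*Proof.* Assume (2) and $\|x\|=1$. Put $v=\sum_{i\ge1}\|A_ix\|^2=1-\|A_0x\|^2$. If $v=0$, take $w=0$. Otherwise, choose $i$ with probability $\|A_ix\|^2/v$ and set $w=te_i$, where $t$ is centered and supported on the two roots of $\|A_0x+tA_ix\|^2=1$. The variance of $t$ is minus the product of the roots, namely $v/\|A_ix\|^2$. Hence $\mathbb Eww^\top\preceq I$ and $\|A(w)x\|=1$. For $n=1$, the construction does not depend on $x$. ∎

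**Proposition 7 (I.i.d. noise).** *Every system (1) with $r_2<\infty$ and at most $n$ states, where $n\ge2$, satisfies:*

**I.** $r_p\le r_2/(p-1)$ *for* $1<p\le2$;

**II.** $r_1\le Cn^2\log n\cdot r_2$;

**III.** $r_0\le\exp(n^C)\,r_2$.

*Proof.* For **I**, assume (2) and take $w\sim\mathcal N(0,I/(p-1))$. For a standard Gaussian $g$, Nelson's inequality gives

$$\big(\mathbb E|a+bg/\sqrt{p-1}|^p\big)^{2/p}\ge a^2+b^2.$$

Apply it to each coordinate of $A(w)x$ and sum using the reverse Minkowski inequality in $L^{p/2}$. This yields $\mathbb E\|A(w)x\|^p\ge\|x\|^p$, which excludes $p$-stability. For **II** and **III**, see Appendix A. ∎

The distribution in **II** superposes Gaussian jumps at $O(n\log n)$ different rates. Convexity of the norm lets us discard any jump that does not help. For $p<1$ this is no longer possible, because small disturbances can stabilize. The distribution in **III** mixes just two Gaussians: a weak one that acts almost always, and a strong one that acts at one carefully chosen rate.

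## 4. Systems with a large gap

All systems in this section have $n_w=1$. Two of the constructions use the following device.

**Lemma 8 (Realization).** *Let $F=E_T(w_T)\cdots E_1(w_1)$ be scalar, where each matrix $E_t$ is affine in its argument and has at most $b$ rows and columns. Suppose $|F(0)|<1$. Then there is a system (1) with at most $bT$ states which, for $0<p\le2$ and any $\nu$ of finite variance, is $p$-stable iff $\mathbb E|F|^p<1$.*

*Proof.* Let $A(w)$ be block cyclic with blocks $E_1(w),\dots,E_T(w)$. On the one-dimensional block, every $T$ steps multiply the state by a new independent copy of $F$. Other starting blocks and end times add fewer than $T$ independent factors on each side, all with finite $p$-th moments. Taking $w=0$ gives $\rho(A_0)<1$. ∎

We will use the even function

$$\phi(y):=\tfrac12\big(|1+y|^p+|1-y|^p\big)-1.$$

### 4.1. Moments of order at least one

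The distribution in Example 2 has a jump size tuned to the system. If a system has many scales, a limited variance cannot be tuned to all of them.

**Proposition 9.** *For $1<p<2$, $\sup_n\kappa_p(n)\ge1/(p-1)$. For every integer $L\ge200$, $\kappa_1(L^2)\ge L/192$.*

*Proof.* See Appendix B.1. ∎

### 4.2. Moments of order below one

Let $0<p<1$ and $\chi:=p(1-p)/2$. All nonzero Taylor coefficients of $\phi$ are negative, and $t\mapsto t^p$ is concave. Therefore

$$\phi(y)\le-\chi y^2\quad(|y|\le1),\qquad \phi(y)\le|y|\quad(y\in\mathbb R). \tag{3}$$

Small symmetric perturbations thus stabilize. In a long product of random factors, their effect cancels almost all of the effect of the large values.

**Lemma 10 (Long products).** *Let $0<p<1$. There is $\theta\in(0,1)$, depending only on $p$, such that the following holds for $m\ge C_p$. Let $u_i\ge v_i\ge0$, and let $Y_1,\dots,Y_m$ be independent, with $|Y_i|$ uniform on the list*

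$$2u_i+v_i,\qquad 2u_i-v_i,\qquad u_i+2v_i,\qquad |u_i-2v_i|.$$

*Then, for every real $z$, the product $X=zY_1\cdots Y_m$ satisfies $\mathbb E\phi(X)\le\theta^m\,\mathbb EX^2$.*

*Proof.* See Appendix B.2. ∎

A single product is not enough, since raising the variance by a factor $r$ raises $\mathbb EX^2$ by $r^m$. We therefore use products of many lengths, so that the destabilizing effect of each is absorbed by the stabilizing effect of the next shorter one.

**Proposition 11 (Exponential gap).** *For $0<p<1$ and $m\ge C_p$, there is a system with at most $24m$ states such that $r_2\le1$ and*

$$r_p\ge r:=\Big(\frac{\chi}{2m}\Big)^{1/2}\theta^{-m/2}.$$

*Proof.* Take $m$ large enough that $r\ge1$ and $\theta^m\le p/8$. From $8m$ consecutive disturbances, form

$$U_i=w_{4i-3}-w_{4i-2},\qquad V_i=w_{4i-1}-w_{4i},\qquad Y_i=\frac{2U_i+V_i}{\sqrt{10}}$$

for $1\le i\le2m$. The $Y_i$ are i.i.d. and symmetric, with $\mathbb EY_i^2=\mathbb Ew^2$. For small $\varepsilon>0$, let

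$$f:=\varepsilon\sum_{k=m}^{2m}r^{k/2-m}\,Y_1\cdots Y_k,\qquad F:=\frac{1+f}{\sqrt{1+\varepsilon^2}}.$$

Lemma 8 applies with $b=3$. The three coordinates store the running sum, the product $Y_1\cdots Y_{k-1}$, and the part of $Y_1\cdots Y_k$ accumulated so far.

At unit variance, $\mathbb Ef^2\ge\varepsilon^2$. Hence $\mathbb EF^2\ge1$ and $r_2\le1$. Since $f$ is symmetric,

$$\mathbb E|F|^p=(1+\varepsilon^2)^{-p/2}\big(1+\mathbb E\phi(f)\big).$$

It therefore suffices to prove

$$\limsup_{\varepsilon\to0}\ \sup_{\nu\in\mathcal A(r)}\varepsilon^{-2}\,\mathbb E\phi(f)\le p/4. \tag{4}$$

Let $\mathcal G$ be generated by the unordered pairs $\{|U_i|,|V_i|\}$. Given $\mathcal G$, all signs and orderings are independent and uniform. The variables

$$Z_i:=\mathbb E[Y_i^2\mid\mathcal G]=(U_i^2+V_i^2)/4$$

are i.i.d. with mean at most $r$. Put

$$P_k:=Z_1\cdots Z_k,\qquad H:=\sum_{k=m}^{2m}r^{k-2m}P_k,\qquad \bar H:=(m+1)r^{2m}.$$

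Then $\mathbb E[f^2\mid\mathcal G]=\varepsilon^2H$ and $\mathbb EH\le\bar H$. Since $Y_i^2\le2Z_i$, Cauchy–Schwarz gives $f^2\le\varepsilon^2H/\alpha$, where $\alpha:=4^{-m}/(m+1)$.

We now have three upper bounds on $\mathbb E[\phi(f)\mid\mathcal G]$:

- It is at most $-\chi\varepsilon^2H$ when $\varepsilon^2H\le\alpha$, by (3).
- It is always at most $\varepsilon\sqrt H$, by (3) and Jensen's inequality.
- It is always at most $\theta^m\varepsilon^2H$. This follows from Lemma 10 after also conditioning on $Y_{m+1},\dots,Y_{2m}$.

With $R:=8\bar H/p$, these bounds give

$$\varepsilon^{-2}\mathbb E\phi(f)\le-\chi\,\mathbb E[H;\varepsilon^2H\le\alpha]+\theta^m\,\mathbb E[H;\varepsilon^2H\le R^2]+p/8. \tag{5}$$

On the event $\varepsilon^2H\le R^2$, each $P_k$ with $m\le k\le 2m$ is at most $t:=r^mR^2\varepsilon^{-2}$. Deleting its largest factor leaves a product of at most $\tau:=t^{1-1/(2m)}$. Exchangeability and independence give

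$$\mathbb E[P_k;P_k\le t]\le kr\,\mathbb E[P_{k-1};P_{k-1}\le\tau].$$

Use this for $k>m$, and use $r^{-m}\mathbb EP_m\le1$ for $k=m$. We obtain

$$\begin{aligned}
\mathbb E[H;\varepsilon^2H\le R^2]
&\le1+2mr^2\sum_{k=m}^{2m-1}r^{k-2m}\,\mathbb E[P_k;P_k\le\tau]\\
&\le1+2mr^2\Big(\mathbb E[H;\varepsilon^2H\le\alpha]+m\tau\,\mathbb P(\varepsilon^2H>\alpha)\Big).
\end{aligned}$$

By Markov's inequality, $\tau\,\mathbb P(\varepsilon^2H>\alpha)\le\tau\varepsilon^2\bar H/\alpha$. This tends to zero with $\varepsilon$, uniformly in $\nu$.

Substitute into (5). Since $2mr^2\theta^m=\chi$, the terms containing $\mathbb E[H;\varepsilon^2H\le\alpha]$ cancel. What remains is at most $\theta^m+p/8+o(1)$, which proves (4). ∎

## 5. Conclusion and future work

For known-mean ambiguity sets, the quadratic certificate is necessary for every notion of stability considered here, up to a factor in the covariance that does not depend on the system matrices. That factor is bounded for $p>1$, grows polynomially with the state dimension at $p=1$, and grows at least exponentially for $p<1$.

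The exponents in statements **II** and **III** of Theorem 3 do not match, and their exact values remain open. Our upper bounds for $p\le1$ use rare, large disturbances. It would be interesting to know how they change when the ambiguity set also imposes a fixed sub-Gaussian constant.

## Appendix A. Proofs for the upper bounds

We need two elementary lemmas.

**Lemma 12 (Gaussian steps).** *Let $y$ be a fixed vector and $Z$ a centered Gaussian vector with $\mathbb E\|Z\|^2=\sigma^2$. Then:*

1. $\mathbb E\|y+Z\|\ge\sqrt{2/\pi}\,\sigma$;
2. $\mathbb E\log\|y+Z\|^2\ge\log(\|y\|^2+\sigma^2)-C$;
3. $\mathbb E\log\|y+Z\|^2\ge\log\|y\|^2-C\sigma^2/\|y\|^2$ *if* $y\ne0$.

*Proof.* Symmetry and convexity give $\mathbb E\|y+Z\|\ge\mathbb E\|Z\|\ge\|(\mathbb E|Z_j|)_j\|$, which is the first claim.

Let $g$ be standard Gaussian and $0<b\le1$. Then $\mathbb E\log(1+bg)^2=\mathbb E\log|1-b^2g^2|\ge-Cb^2$. Indeed, the integrand is at least $-2b^2g^2$ when $|bg|\le1/2$. Elsewhere the density of $bg$ is at most $Cb^2$, and the negative part of $\log|1-t^2|$ is integrable. Also, $\mathbb E\log(a+g)^2\ge-4$ for every $a$, because the density is at most one. After scaling, these estimates prove the last two claims in dimension one.

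In general, the third claim follows by projecting on $y$. For the second, put $X=y+Z$ and use concavity:

$$\log\frac{\|X\|^2}{\mathbb E\|X\|^2}\ge\sum_j\frac{\mathbb EX_j^2}{\mathbb E\|X\|^2}\log\frac{X_j^2}{\mathbb EX_j^2}.\qquad∎$$

**Lemma 13 (Contractions).** *Let $M$ be a square matrix of size at most $n$ with $\|M\|\le1$. Then $\Delta_t:=\|M^t\|_F^2-\|M^{t+1}\|_F^2$ is nonincreasing in $t$, and every unit vector $x$ satisfies*

$$h_t(x):=\|M^tx\|^2-\|M^{t+1}x\|^2\le\Delta_t\le\frac n{t+1}.$$

*Proof.* The semidefinite form $h_t$ has trace $\Delta_t=\operatorname{tr}[(I-M^\top M)M^t(M^t)^\top]$. The matrices $M^t(M^t)^\top$ are nonincreasing in $t$, and $\sum_t\Delta_t\le n$. ∎

### A.1. Proof of Proposition 7, statement II

Assume (2) and apply Lemma 13 to $A_0$. For a unit vector $x$, we have $h_t(x)=\sum_{i\ge1}\|A_iA_0^tx\|^2$ and $\sum_th_t(x)=1$. For $j\ge0$, let

$$I_j:=\{t\mid 2^j\le t+1<2^{j+1}\},\qquad b_j:=2^j\Delta_{2^j-1}.$$

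By monotonicity, $h_t(x)\le2^{-j}b_j$ on $I_j$, and $\sum_jb_j\le2n$.

We first show that few windows $I_j$ matter. Let $\sigma_k(t)$ be the $k$-th largest singular value of $A_0^t$. It is nonincreasing in $t$, from $1$ to $0$. Submultiplicativity on exterior powers gives

$$\sigma_k(mt)^k\le\prod_{i\le k}\sigma_i(mt)\le\prod_{i\le k}\sigma_i(t)^m\le\sigma_k(t)^m.$$

Let $t_k$ be the first time at which $\sigma_k^2<1-1/(4n)$, and take $m=\lceil4n^2\log(4n)\rceil$. Then $\sigma_k(mt_k)^2\le1/(4n)$. So the steps $t\to t+1$ with $t+1\notin[t_k,mt_k]$ reduce $\sigma_k^2$ by at most $1/(2n)$ in total.

Let $\mathcal J$ be the set of $j$ for which $[2^j,2^{j+1})$ meets some $[t_k,mt_k]$. The $\Delta_t$ outside these windows sum to at most $1/2$. Hence

$$|\mathcal J|\le Cn\log n,\qquad \sum_{j\in\mathcal J}\sum_{t\in I_j}h_t(x)\ge\tfrac12.$$

Set $q_j:=2^{-j}/(2|\mathcal J|)$ and $S:=16\pi|\mathcal J|$, and define

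$$w:=\sum_{j\in\mathcal J}\xi_j\sqrt{Sb_j/q_j}\;g_j,$$

with independent $\xi_j\sim\mathrm{Bernoulli}(q_j)$ and $g_j\sim\mathcal N(0,I)$. This distribution belongs to $\mathcal A(2nS)$.

We now select some of the jumps, using only the Bernoulli variables. Keep a counter $t$, initially zero. At each step, select jump $j$ if $j\in\mathcal J$, $t\in I_j$ and the current $\xi_j$ equals one. Reset the counter to zero after a selection, and increment it otherwise.

Let $\tilde x_k$ be the trajectory with all unselected jumps removed. It is the conditional expectation of $x_k$ given the Bernoulli variables and the selected Gaussians, because $x_k$ is affine in each disturbance. Therefore $\mathbb E\|x_k\|\ge\mathbb E\|\tilde x_k\|$.

Start from a unit state $x$ with the counter at zero. The counter reaches any given value before the next selection with probability at least $1-\sum_j2^jq_j=1/2$. Consider the norm just after the next selection, counted as zero if there is none. By Lemma 12, its expectation is at least

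$$\sum_{j\in\mathcal J}\sum_{t\in I_j}\frac{q_j}2\sqrt{\frac{2Sb_jh_t(x)}{\pi q_j}}\ \ge\ 2\sum_{j\in\mathcal J}\sum_{t\in I_j}h_t(x)\ \ge\ 1.$$

Summing over successive selections gives $\sum_k\mathbb E\|\tilde x_k\|=\infty$. The system is thus not $1$-stable, and $r_1\le2nS\le Cn^2\log n$. ∎

### A.2. Proof of Proposition 7, statement III

Scale the noise so that $r_2=1$, and let $N:=n^2$.

**Step 1: a regular variance level.** We claim that there are $s\in[2,4]$ and $\gamma\in(0,1]$ with $1/\gamma\le\mathrm{poly}(n)$ such that

$$\varrho((1+\gamma)s)\le\varrho(s)^2. \tag{6}$$

For $s>1$, the positive number $y(s):=\varrho(s)-1$ is a root of

$$\det\big((1+y)I-\mathcal L_s\big)=\sum_{j=0}^Nc_j(s)y^j,\qquad c_N=1,\quad\deg c_j\le N.$$

The nonzero $c_j$ have at most $N^2$ complex roots in total. Choose $s_0\in[2,3]$ at distance at least $1/(4N^2)$ from all of them. On the interval $[s_0,s_0+1/(8N^3)]$, each ratio $|c_j(s)/c_j(s_0)|$ lies in $[1/2,2]$.

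At a root, the two largest terms $|c_j(s)|y^j$ differ by a factor of at most $N$. Hence $\log y(s)$ stays in a fixed union of at most $N^2$ intervals, each of length at most $2\log(4N)$. By continuity, its total increase is at most $2N^2\log(4N)$.

Divide the $s$-interval into $\lceil2N^2\log_2(4N)\rceil$ equal parts. On one of them, $y$ at most doubles. Since $1+2y\le(1+y)^2$, this proves (6).

**Step 2: a time scale.** Write $\varrho(s)=e^\eta$, so that $0<\eta\le\log4$. Apply Lemma 5 at $s$ and set

$$M_0:=e^{-\eta/2}A_0,\qquad M_i:=\sqrt s\,e^{-\eta/2}A_i,\qquad M(w):=M_0+\sum_{i\ge1}w^{(i)}M_i.$$

Then $\sum_{i\ge0}M_i^\top M_i=I$. Since $A(\sqrt s\,w)=e^{\eta/2}M(w)$, it suffices to destabilize $M$.

Let $\ell:=n\lceil2\log(4n)/\eta\rceil$. The contraction $M_0^{\ell/n}$ has spectral radius at most $1/(4n)$. The Cayley–Hamilton theorem therefore gives

$$\|M_0^\ell\|\le\Big(1+\frac1{4n}\Big)^n-1\le\frac13. \tag{7}$$

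Note also that $\eta\ell\le\mathrm{poly}(n)$.

**Step 3: low degree on this time scale.** Let $\mathcal M_z(P):=M_0^\top PM_0+z\sum_{i\ge1}M_i^\top PM_i$. For a unit vector $x$, put $F_t(z):=x^\top\mathcal M_z^t(I)x$. This polynomial has nonnegative coefficients summing to one. For $z\ge1$, it is nondecreasing in $t$. Consider

$$G(z):=(1-e^{-2\eta})\sum_{t\ge0}e^{-2\eta t}F_t(z).$$

By Cramer's rule, $G$ is a ratio of polynomials of degree at most $N$, which we take in lowest terms. By (6), $\rho(\mathcal M_{1+\gamma})\le e^\eta$. The series thus converges at $1+\gamma$, and every pole $a$ has $|a|\ge1+\gamma$. Also, $|G|\le1$ on the unit circle.

Put $z_1:=1+\gamma/2$. At $z_1$, the modulus of the numerator is at most $2^N$ times its maximum on the unit circle. Consequently,

$$e^{-2\eta\ell}F_\ell(z_1)\le G(z_1)\le2^N\prod_{a}\frac{|a|+1}{|a|-z_1}\le(12/\gamma)^N.$$

By Markov's inequality, there is an integer $1\le D\le\mathrm{poly}(n)$, independent of $x$, such that the coefficients of $F_\ell$ of degree at most $D$ sum to at least $1/2$.

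**Step 4: the loss under weak Gaussian noise.** Let $x_{t+1}=M(\sqrt\delta\,g_t)x_t$ with $\|x_0\|=1$, independent standard Gaussian vectors $g_t$, and $\delta:=cD^{-6}\le1/8$. Let $\mathbf M$ stack $M_1,\dots,M_{n_w}$, and put $v(x):=\|\mathbf Mx\|^2/\|x\|^2$. The last two claims of Lemma 12, used for $v>1/2$ and $v\le1/2$ respectively, give

$$\mathbb E\Big[\log\frac{\|x_{t+1}\|^2}{\|x_t\|^2}\,\Big|\,x_t\Big]\ge-C\log(1/\delta)\,v(x_t). \tag{8}$$

In particular, $x_t\ne0$ almost surely. We also have

$$\mathbb E[\|x_{t+1}\|^2\mid x_t]=\|x_t\|^2-(1-\delta)\|\mathbf Mx_t\|^2,\qquad\text{so}\qquad\sum_t\mathbb E\|\mathbf Mx_t\|^2\le2. \tag{9}$$

The vector $x_\ell$ is a multilinear polynomial in the Gaussians. Its homogeneous parts are orthogonal, and their mean squares are the terms of $F_\ell(\delta)$. Its part $f$ of degree at most $3D$ therefore satisfies

$$\mathbb E\|f\|^2\ge\delta^D/2,\qquad\mathbb E\|x_\ell-f\|^2\le\delta^{3D}.$$

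Carbery and Wright (2001, Theorem 8) show that a nonzero, nonnegative polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(Q\le\alpha\,\mathbb EQ)\le Ck\alpha^{1/k}$. Taking $Q=\|f\|^2$ and $c$ small gives

$$\mathbb P(\|f\|\le2\delta^D)\le CD\delta^{1/6}\le1/8.$$

Markov's inequality for $\|x_\ell-f\|^2$ then yields $\mathbb P(\|x_\ell\|\ge\delta^D)\ge3/4$.

Let $\epsilon:=\delta^D/2$, and let $T$ be the first time at which $\|x_t\|<\epsilon$. By (9), after time $T\le\ell$ the event $\|x_\ell\|\ge2\epsilon$ has conditional probability at most $1/4$. Hence $\mathbb P(T\le\ell)\le1/2$.

By (9) and concavity, the nonnegative process $\log(1+\|x_t\|^2/\epsilon^2)$ has drift at most $-v(x_t)/4$ before time $T$. Let $V\le\ell$ be the supremum of $\mathbb E\sum_{t<\ell}v(x_t)$ over initial states. Restarting at time $T$ gives

$$V\le4\log(1+\epsilon^{-2})+V/2,$$

so $V\le\mathrm{poly}(n)$. By (8), there is an integer $1\le\Lambda\le\mathrm{poly}(n)$ with

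$$\mathbb E\log\|x_t\|^2\ge-\Lambda\lceil t/\ell\rceil\qquad\text{for all }t\text{ and all unit }x_0. \tag{10}$$

**Step 5: the noise channels are often active.** Put $u:=\lfloor\ell/(8\Lambda)\rfloor$. Call $x$ *slow* if $\|M_0^ux\|^2\ge\|x\|^2/2$. If the unit vector $x_0$ is not slow, then orthogonality of the noise terms and (9) give

$$\mathbb E\|x_u\|^2\le\|M_0^ux_0\|^2+\delta\sum_t\mathbb E\|\mathbf Mx_t\|^2\le3/4.$$

Thus $\mathbb E\log\|x_u\|^2\le-1/4$ for such a state, and this expectation is nonpositive for every unit state. Compare with (10) over $8\Lambda$ blocks of length $u$. For every $x_0$, there must be a deterministic $t_0\le\ell$ at which $x_{t_0}$ is slow with probability at least $1/2$.

Now suppose $x_0$ is a slow unit vector, and let $h_t=\|\mathbf MM_0^tx_0\|^2$. By (7), $\sum_{u\le t<\ell}h_t\ge1/3$. By Lemma 13, each term of this sum is at most $8n\Lambda/\ell$.

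Draw $U$ uniformly and independently from $\{0,\dots,\ell-1\}$, and put $X:=\sqrt\ell\,\|\mathbf Mx_U\|$. Since $\mathbb Ex_t=M_0^tx_0$,

$$\mathbb EX\ge\ell^{-1/2}\sum_{t<\ell}\sqrt{h_t}\ge\omega:=\frac1{3\sqrt{8n\Lambda}},\qquad\mathbb EX^2\le2.$$

The Paley–Zygmund inequality gives $\mathbb P(X\ge\omega/2)\ge\omega^2/8$, while $\mathbb P(\|x_U\|^2>16/\omega^2)\le\omega^2/16$. Restarting at $t_0$, we conclude for every initial state that

$$\sum_{t<2\ell}\mathbb P\Big(v(x_t)\ge\frac{\omega^4}{64\ell}\Big)\ge\frac{\ell\omega^2}{32}. \tag{11}$$

**Step 6: adding jumps.** Let $S\ge32/\omega^4$. Draw $w$ from $\mathcal N(0,2\ell SI)$ with probability $1/(2\ell)$, which we call a jump, and from $\mathcal N(0,\delta I)$ otherwise. The covariance is at most $(1+S)I$.

Let $\tau$ be the number of steps before the first jump. Then $\mathbb E\tau\le2\ell$, and $\mathbb P(\tau=t)\ge1/(8\ell)$ for $t<2\ell$.

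By Lemma 12, the jump increases $\log\|x\|^2$ in conditional expectation by at least $\log(1-v+2\ell Sv)-C$, where $v=v(x_\tau)$. This logarithm is nonnegative. Using (10) and (11), we find for every unit $x_0$ that

$$\mathbb E\log\|x_{\tau+1}\|^2\ge-3\Lambda-C+\frac{\omega^2}{256}\log\frac{S\omega^4}{32}.$$

The right-hand side is positive for some $S$ with $\log S\le\mathrm{poly}(n)$.

The transition matrices from just after one jump to just after the next are i.i.d. and have integrable $\log^+$ norm. By iteration and the Furstenberg–Kesten theorem, their products grow exponentially almost surely. The system is therefore not $0$-stable, and $r_0\le s(1+S)\le\exp(n^C)$. ∎

## Appendix B. Proofs for the lower bounds

### B.1. Proof of Proposition 9

**The case $1<p<2$.** Taylor expansion near zero and the growth of $\phi$ at infinity give

$$\phi(y)\le y^2\Big(\tfrac{p(p-1)}2+C_p\min\{y^2,|y|^{p-2}\}\Big).$$

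Summing two geometric series yields

$$2\sum_{j=1}^L4^j\phi(2^{-j}w)\le\big(p(p-1)L+C_p\big)w^2.$$

Let $F$ be $e^{-(L-1/2)}$ times a product which contains, for each $1\le j\le L$, exactly $4^j$ factors $1+2^{-j}w$ and $4^j$ factors $1-2^{-j}w$. Each factor has its own disturbance. At unit variance,

$$\log\mathbb EF^2=1-2L+2\sum_{j=1}^L4^j\log(1+4^{-j})\ge0.$$

Since $\mathbb E|1+\epsilon w|^p\,\mathbb E|1-\epsilon w|^p\le e^{2\mathbb E\phi(\epsilon w)}$, every $\nu\in\mathcal A(r)$ satisfies

$$\log\mathbb E|F|^p\le-p(L-\tfrac12)+r\big(p(p-1)L+C_p\big).$$

For fixed $r<1/(p-1)$, this is negative when $L$ is large. Lemma 8 gives the claim.

**The case $p=1$.** Place $L^2$ sites on a cycle, in consecutive blocks $j=1,\dots,L$ of $L$ sites each. A walker in block $j$ advances with probability $q_j=4^{-j}$ and otherwise stays. Let $A_0$ be its transition matrix, with the entry from the last site to the first multiplied by $e^{-L}$. Obtain $A(w)$ by multiplying the rows of block $j$ by $1+\epsilon_jw$, where $\epsilon_j:=\sqrt{24q_j/L}$.

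Let $\nu\in\mathcal A(r)$ with $r<L/192$, and write $\mathbb E|1+\epsilon_jw|=1+q_ju_j$. Since $w$ is centered,

$$0\le q_ju_j\le2\,\mathbb E[\epsilon_j|w|;\ \epsilon_j|w|>1].$$

Summing a geometric series gives $\sum_ju_j\le96r/L<1/2$.

The entrywise expectation $\mathbb E|A(w)|$ has diagonal entries $d_i<1$ and cyclic off-diagonal entries $o_i$, with

$$\prod_i\frac{o_i}{1-d_i}=e^{-L}\prod_j\Big(\frac{1+q_ju_j}{1-(1-q_j)u_j}\Big)^L\le e^{-L}\prod_j(1-u_j)^{-L}\le e^{-L+2L\sum_ju_j}<1.$$

Its Perron root $\lambda$ solves $\prod_i(\lambda-d_i)=\prod_io_i$, so $\lambda<1$. Since $\mathbb E|\Phi_k|\le(\mathbb E|A(w)|)^k$ entrywise, $r_1\ge L/192$. Taking $w=0$ also shows that $\rho(A_0)<1$.

It remains to show that $r_2\le1$. At unit variance, the nonnegative matrix $\mathbb E[A(w)\otimes A(w)]$ has spectral radius $\varrho(1)$. It describes two independent walkers, with an extra weight $1+\epsilon_j\epsilon_{j'}$ per step when they are in blocks $j$ and $j'$.

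Start both walkers at the first site. Let $W$ be the total weight of the paths on which they finish their first round simultaneously. Different sequences of such paths have different concatenations, so $W\ge1$ implies $\varrho(1)\ge1$.

The time spent in block $j$ has mean $L4^j$ and variance at most $L16^j$. By Chebyshev's inequality, it lies within ten percent of its mean with probability at least $1/2$. A walker thus meets this condition in all blocks with probability at least $2^{-L}$, and its round then takes at most $2L4^L$ steps. By Cauchy–Schwarz, both walkers meet it and finish simultaneously with probability at least $4^{-L}/(2L4^L)$.

On that event, both enter block $j$ by time $0.4L4^j$ and stay until at least $0.9L4^j$. Each block contributes a weight of at least $(1+\epsilon_j^2)^{L4^j/2}\ge e^6$. Hence

$$W\ge\frac{e^{-2L}e^{6L}}{2L\cdot16^L}\ge1.\qquad∎$$

### B.2. Proof of Lemma 10

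We use a Bernoulli decomposition (see Aizenman et al., 2009) and the random chain argument of Lubell (1966).

Assume $\mathbb EX^2>0$, and let $\mathbb Q$ be the probability measure with density $X^2/\mathbb EX^2$. By (3), it suffices to show that $\mathbb E_{\mathbb Q}\psi(|X|)\le\theta^m$, where

$$\psi(y):=-\chi\quad(y\le1),\qquad\psi(y):=1/y\quad(y>1).$$

The $|Y_i|$ remain independent under $\mathbb Q$. Compare the value $2u_i+v_i$ with $u_i+2v_i$ if $v_i\le u_i/2$, and with $2u_i-v_i$ otherwise. The two values have ratio at least $5/4$, and both are at least $u_i$. Since $\mathbb EY_i^2\le5u_i^2$, each has $\mathbb Q$-probability at least $1/20$.

We may therefore generate $|Y_i|$, with probability $1/10$, by tossing a fair coin between these two values. Except with probability $e^{-cm}$, the number $M$ of coins is at least $m/20$.

Condition on the set of coins and on all other factors. Generate the coins by choosing a uniform ordering and an independent $B\sim\mathrm{Binomial}(M,1/2)$, and give the larger value to the first $B$ coins. Condition on the ordering too. Then $|X|=y_B$ for a fixed sequence with $y_{k+1}\ge\frac54y_k$.

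If no $y_k$ exceeds one, the conditional expectation of $\psi$ is negative. Otherwise, let $k_0$ be the first index with $y_{k_0}>1$, and write $\beta_k:=\mathbb P(B=k)$. The conditional expectation is at most

$$-\chi\sum_{k<k_0}\beta_k+\sum_{j\ge0}(4/5)^j\beta_{k_0+j}. \tag{12}$$

Let $J:=\lceil30/\chi\rceil$. Since $\beta_{k+1}/\beta_k=(M-k)/(k+1)$, there is $\xi\in(0,1/2)$, depending only on $p$, such that $\beta_{k+1}\le(1+1/J)\beta_k$ for $k\ge(1/2-\xi)M$.

If $k_0\ge(1/2-\xi)M+J$, the first sum in (12) is at least $J\beta_{k_0}/3$ and the second is at most $10\beta_{k_0}$. So (12) is nonpositive.

Otherwise, (12) is at most

$$\mathbb P\big(B<(1-\xi)M/2\big)+(4/5)^{\xi M/2-J}\le C_pe^{-c_pM},$$

by Hoeffding's inequality. Since $\psi\le1$, removing the conditioning gives $\mathbb E_{\mathbb Q}\psi(|X|)\le C_pe^{-c_pm}$. This is at most $\theta^m$ for a suitable $\theta<1$ and all large $m$. ∎
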